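\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\bT}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\fq}{\mathfrak q}
\newcommand{\ii}{\mathrm i}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spectral Bias of Neural Networks with Loss Informed by Hyperbolic Operators: Training Is Diffusion along Rays}
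\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differential operator in the loss slows the eigenvalue decay of the neural tangent kernel (NTK), which suggests that it weakens spectral bias. We determine what it does to training. For every smooth strictly hyperbolic Cauchy problem with periodic data, and for infinitely wide $\mathrm{ReLU}^q$ networks of any depth, we solve the gradient flow at frequency $\lambda$ up to a relative error $O(\lambda^{-1/2})$, uniformly in the loss weights. The error of the network obeys a heat equation along the rays of the PDE. If the NTK has order $-2r$ and the PDE has order $k$, the eigenvalues suggest a training time $\lambda^{2r-2k}$. The true time is $\lambda^{2r}$ for fixed weights and $\lambda^{2r-2k+2}$ for the best weights, and no adaptive weighting or sampling improves the last exponent. The same heat equation governs deep tanh networks on the convection benchmark.
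\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{raissi} solve a PDE by minimizing its residual together with the mismatch of its data. They train poorly on propagation problems. For the convection equation with a large speed, the network fits the initial condition and then fades to zero a short distance away \cite{krish}. This behavior is known as propagation failure \cite{daw,propinn}. Loss balancing \cite{wyp}, adaptive sampling \cite{daw} and causal weighting \cite{causal} have been proposed as remedies.

The usual explanation is spectral bias \cite{rahaman}, quantified by the eigenvalues of the neural tangent kernel $K$ \cite{jacot}. Gan, Li, Lin and Shi \cite{gan} showed that a residual loss with operator $\cT$ has the kernel $\cT_x\cT_{x'}K$ at any depth. For a class of symmetric operators they found that its eigenvalues decay no faster than those of $K$. In their experiments the decay slows with the order of $\cT$, for the wave operator as well as for the Laplacian. Their theory omits the data terms, and they point to the balance between the terms of the loss as the place to look next. The question is therefore how a PINN with its full loss learns an oscillatory solution, and whether the slower eigenvalue decay makes it learn faster.

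We answer this question in the kernel regime for a strictly hyperbolic equation $\cT u^*=0$ of order $k$, with physical time $s\in[0,T]$, position $y\in\bT^n$, and loss
\begin{equation}\label{eq:loss}
\mathcal L(u)=\frac12\int_0^T\!\!\int_{\bT^n}\rho\,|\cT u|^2\,dy\,ds+\frac12\sum_{l=0}^{k-1}w_l\int_{\bT^n}|\partial_s^l(u-u^*)(0,y)|^2\,dy .
\end{equation}
The NTK of a deep $\mathrm{ReLU}^q$ network is a pseudodifferential operator of order $-2r$, where $2r=n+2q$. Our main result, Theorem~\ref{thm:main}, states that at frequency $\lambda$ the error of the network is the true solution passed through a filter, and that this filter solves a heat equation along the rays of $\cT$. The weights $w_l$ enter only through a Robin condition at $s=0$. Variable coefficients, arbitrary data and caustics are allowed. It follows that the learned region advances like the square root of the training time, and that the training time has order
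\begin{equation}\label{eq:law}
\frac{\lambda^{2r}}{\min\{\lambda^{2k-2},\ w_0,\ w_1\lambda^2,\ \dots,\ w_{k-1}\lambda^{2k-2}\}} .
\end{equation}
The eigenvalues of $\cT_x\cT_{x'}K$ suggest a gain of $\lambda^{2k}$ over regression (Proposition~\ref{prop:weyl}). With fixed weights none of this gain is realized. A factor $\lambda^2$ is lost under every adaptive choice of weights and collocation points (Theorem~\ref{thm:adaptive}). For deep tanh networks and the convection problem of \cite{krish} with speed $\beta\to\infty$, we obtain the same heat equation, on a time scale whose logarithm has order $\beta^{2/3}$ (Theorem~\ref{thm:tanh}).

The closest earlier work is the following. De Ryck et al.\ \cite{deryck} relate training to the conditioning of $\cT^*\cT$ composed with the kernel. Lu, Blanchet and Ying \cite{lby} prove an acceleration for elliptic problems when the operator and the kernel share an eigenbasis. Jin and Wu \cite{jinwu} bound the extreme eigenvalues of the Gram matrix of two-layer networks for the Poisson problem. Molina et al.\ \cite{molina} derive frequency-domain dynamics for two-layer Fourier feature networks and constant coefficients, with the boundary terms dropped or kept in schematic form. They observe that errors persist where the symbol of $\cT$ vanishes. Our theorem gives the dynamics on that set, where the boundary terms drive the training. Perrochet and Az\'erad \cite{stils} observed that the least-squares form of scalar advection is a diffusion operator along characteristics. This is the first-order case of our mechanism, without a kernel. Our analysis of the NTK follows the approach of \cite{bb,vy,hs}, and the passage from resolvents to the flow is standard in numerical analysis \cite{thomee}.

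Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} contains the results and their proofs, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes. The supporting lemmas are proved in the appendices.

\section{Preliminary}\label{sec:pre}

This section describes the equations, the networks and the flow that we study.

\subsection{Function Spaces and Hyperbolic Operators}

Let $\bT=\R/2\pi\Z$, $n\ge1$, $d=n+1$ and $\cX=[0,T]\times\bT^n$. We write $x=(s,y)$ for points, $\xi=(\omega,\eta)$ for frequencies, and $D=-\ii\partial$. Functions may be complex valued. Norms and inner products without a subscript are those of $L^2$, and $H^\nu$ is the Sobolev space on $\cX$ unless another set is indicated. For $\cT=\sum_{|\alpha|\le k}c_\alpha(x)\partial^\alpha$, put
\[
p=\sum_{|\alpha|=k}c_\alpha\xi^\alpha,\qquad p'=\partial_\omega p,\qquad
\mathfrak d=2\sum_{|\alpha|=k-1}c_\alpha\xi^\alpha-\sum_{i=1}^d\partial_{x_i}\partial_{\xi_i}p .
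\]

\begin{assumption}\label{as:op}
The order is $k\ge1$, the coefficients are real and smooth near $\cX$, and $p=\prod_{j=1}^k(\omega-\omega_j(s,y,\eta))$ with real roots $\omega_1<\dots<\omega_k$ for $\eta\neq0$. The density $\rho$ is smooth and positive on $\cX$.
\end{assumption}

The Cauchy problem for $\cT$ is then well posed in all Sobolev spaces \cite[\S23.2]{hor}. In particular,
\begin{equation}\label{eq:energy}
\|v\|_{H^{k-1}}\le C\Big(\|\cT v\|+\sum_{l<k}\|\partial_s^lv(0)\|_{H^{k-1-l}(\bT^n)}\Big).
\end{equation}

Let $\cU_\lambda$ be the space of solutions of $\cT u^*=0$ whose Cauchy data have Fourier support in $\lambda\le|\eta|\le2\lambda$. We set
\[
h=1/\lambda,\qquad P=(h/\ii)^k\cT,\qquad \gamma_lv=(hD_s)^lv(0),\qquad g=(\gamma_lu^*)_{0\le l<k}.
\]
Let $S(s)$ be the solution operator for these scaled data, so that $u^*(s)=S(s)g$. For a function $b(s,y,\eta)$ with values in row vectors or matrices, define
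\[
\Op(b)g\,(s,y)=\sum_{\eta\in\Z^n}b(s,y,h\eta)\,\hat g(\eta)\,e^{\ii\eta\cdot y}.
\]
For a matrix-valued $M$, we write $S\Op(M)g$ for the function $s\mapsto S(s)\Op(M(s))g$. We use the standard semiclassical calculus \cite[Chapters 4 and 5]{zworski}.

\subsection{Settings of Neural Network}

We take the network of \cite{gan}, with $L\ge1$ hidden layers of widths $d_\ell$, standard Gaussian initial weights, and input $\iota(x)$:
\[
z^1=W^0\iota(x),\qquad z^{\ell+1}=d_\ell^{-1/2}W^\ell\sigma(z^\ell),\qquad u^{\rm NN}=z^{L+1}.
\]
The map $\iota$ supplies a bias and enforces periodicity. Two examples are
\[
\iota_1=(1,s,\cos y,\sin y),\qquad
\iota_2=(d+1)^{-1/2}(1,\cos s,\sin s,\cos y,\sin y),
\]
where the functions of $y$ act componentwise, and $T<2\pi$ in the second case.

\begin{assumption}\label{as:net}
The activation is $\sigma(z)=c_q\max(z,0)^q$ with an integer $q\ge k+1$ and $c_q^2=2/(2q-1)!!$. The map $\iota$ is smooth and has a positive first coordinate, and $\hat\iota=\iota/|\iota|$ embeds a neighborhood of $\cX$ in the unit sphere. We put $r=(d+2q-1)/2$.
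\end{assumption}

\subsection{NTK Theory}

The infinite-width NTK is $K=K^{\rm NT}_{L+1}$, where $K_1^{\rm RF}=K_1^{\rm NT}=\iota(x)\cdot\iota(x')$ and
\begin{equation}\label{eq:rec}
K^{\rm RF}_{\ell+1}=\E\,\sigma(u)\sigma(v),\qquad
K^{\rm NT}_{\ell+1}=K^{\rm RF}_{\ell+1}+K^{\rm NT}_\ell\,\E\,\sigma'(u)\sigma'(v).
\end{equation}
Here $(u,v)$ is a centered Gaussian vector with the covariance given by $K^{\rm RF}_\ell$ at the points $x,x'$. We also write $K$ for the integral operator, and $\cH$ for its reproducing kernel Hilbert space on $\cX$. The next lemma is proved in Appendix~\ref{app:symbol}. On the sphere, the identification of $\cH$ is known \cite{hs}.

\begin{lemma}\label{lem:symbol}
Under Assumption~\ref{as:net}, $K$ is a classical pseudodifferential operator of order $-2r$ near $\cX$. Its principal symbol is
\[
a(x,\xi)=C_{d,q,L}\,|\iota(x)|^{2q^L}(\det G_x)^{-1/2}(\xi^\top G_x^{-1}\xi)^{-r},
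\]
where $G=(d\hat\iota)^\top d\hat\iota$ and $C_{d,q,L}>0$. Moreover, $\cH=H^r$ with equivalent norms. In particular $\cH\subset C^k(\cX)$.
\end{lemma}

\subsection{Training Dynamics}

Write \eqref{eq:loss} as $\frac12Q(u-u^*)$, where $Q(v)=Q(v,v)$ is a Hermitian form. We study the kernel gradient flow
\begin{equation}\label{eq:flow}
\partial_tu_t(x)=-Q(u_t-u^*,K(\cdot,x)),\qquad u_0=0 .
\end{equation}
Its error is $e_t=u^*-u_t=e^{-t\cA}u^*$, where $\ip{\cA v}{v'}_{\cH}=Q(v,v')$.

This flow is the usual limit of finite networks. A network with its initial output subtracted follows the flow of its initial kernel on bounded time intervals in the lazy limit \cite{cob}. For tanh or $q\ge k+3$, that kernel converges to $K$, with $k$ derivatives in each variable, as the widths tend to infinity sequentially \cite[Theorem 3.2]{gan}. Our results concern the limiting kernel and give no bound on the width.

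We use the scaled quantities
\[
t=\tau\lambda^{2r-2k+2},\qquad \kappa_l=w_l\lambda^{-2(k-1-l)},\qquad \kappa_*=\min\{1,\kappa_0,\dots,\kappa_{k-1}\},
\]
\[
\ip v{v'}_h=h^{2r}\ip v{v'}_{\cH},\qquad
Q_h(v,v')=h^{-2}\ip{\rho Pv}{Pv'}+\sum_l\kappa_l\ip{\gamma_lv}{\gamma_lv'} .
\]
Since $Q_h=h^{2k-2}Q$, we have $e_t=e^{-\tau\cA_h}u^*$, where $\ip{\cA_hv}{v'}_h=Q_h(v,v')$.

\section{Main Results}\label{sec:main}

We first identify the flow at high frequency. We then derive the training time, treat adaptive schemes and tanh networks, and compare with the spectrum. Except in Section~\ref{sec:tanh} and Proposition~\ref{prop:weyl}, Assumptions~\ref{as:op} and~\ref{as:net} are in force. The constants $c,C>0$ may depend on $\cT$, $T$, $\rho$ and the network, but not on $\lambda$, the weights or $u^*$.

\subsection{Training is diffusion along rays}

From each $z=(y,\eta)$ with $\eta\ne0$ there issue $k$ rays, defined by
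\[
\dot y_j=-\partial_\eta\omega_j,\qquad \dot\eta_j=\partial_y\omega_j,\qquad (y_j,\eta_j)(0)=z .
\]
For a function $f(s,y,\omega,\eta)$, let $f_j(s,z)$ be its value on the $j$th ray at time $s$, with $\omega=\omega_j$. This defines $a_j,\rho_j,p'_j,\mathfrak d_j$, and $p'_j\neq0$ because the roots are simple. Define the intensity $I_j>0$, the conductivity $J_j>0$ and an invertible Vandermonde matrix $V(z)$ by
\[
\partial_s(I_jp'_j)=-\mathfrak d_jI_j,\quad I_j(0)=1,\qquad J_j=\rho_jI_j(p'_j)^2,\qquad V_{lj}=\omega_j(0,z)^l .
\]
With $\kappa=\operatorname{diag}(\kappa_l)$, consider the following heat equation for $m=(m_1,\dots,m_k)$:
\begin{equation}\label{eq:heat}
\partial_\tau m_j=\frac{a_j}{I_j}\,\partial_s(J_j\partial_sm_j),\qquad
J_j\partial_sm_j\big|_{s=0}=(V^\top\kappa Vm)_j\big|_{s=0},\qquad
\partial_sm_j\big|_{s=T}=0 .
\end{equation}
It has the form $\partial_\tau m=-\cG_zm$, where $\cG_z\ge0$ is the self-adjoint operator associated with the norm and the form
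\[
\|m\|_z^2=\sum_j\int_0^T\frac{I_j}{a_j}|m_j|^2ds,\qquad
\fq_z(m)=\sum_j\int_0^TJ_j|\partial_sm_j|^2ds+\sum_l\kappa_l|(Vm(0))_l|^2 .
\]
Define the $k\times k$ matrix
\[
M_\tau(s,z)=V\,(e^{-\tau\cG_z}V^{-1})(s),
\]
where the columns of $V^{-1}$ are regarded as constant functions of $s$. Thus $M_0=\mathrm{Id}$.

\begin{theorem}[Training dynamics]\label{thm:main}
For every $\tau_0>0$ there are $C,\lambda_0$ such that the following holds. For all $\lambda\ge\lambda_0$, all weights $w_l\ge0$, all $u^*\in\cU_\lambda$ and all $t=\tau\lambda^{2r-2k+2}$ with $\tau\ge\tau_0$,
\[
\|e_t-S\Op(M_\tau)g\|_{H^r}\le C\lambda^{-1/2}\|u^*\|_{H^r}.
\]
If $\kappa_*\tau\ge\tau_0$, the same estimate holds with the energy norm $H^{k-1}$ on both sides.
\end{theorem}

In words, the error at physical time $s$ is the exact solution whose data are those of $u^*$, filtered by $M_\tau(s,\cdot)$.

The proof uses three lemmas, which are proved in Appendix~\ref{app:aux}. We normalize $\|g\|=1$. A \emph{symbol} is a smooth function of $(s,z)$ supported in $\frac12\le|\eta|\le3$, and $|b|_N$ is its $C^N$ norm. Fix a scalar symbol $\chi(\eta)$ equal to $1$ for $1\le|\eta|\le2$, so that $\Op(\chi b)g=\Op(b)g$.

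The formulas below are linear in the given symbol. Inside brackets, $O(h)$ means $h$ times a symbol whose $C^N$ norms are bounded by higher norms of the given one. The sign $\equiv$ means equality up to $O(h^N)$ in $C^N(\cX)$, for any prescribed $N$, once the symbolic expansions are carried far enough. Each remainder is bounded by a constant times one $C^{N'}$ norm of the given symbol.

\begin{lemma}[Geometric optics]\label{lem:go}
There are operators $U_j(s)$, bounded on $L^2(\bT^n)$ together with their inverses and with $U_j(0)=\mathrm{Id}$, such that the functions $W_j[b]=U_j\Op(b)g$, for row symbols $b$, have the following properties.
\begin{enumerate}
\item[(i)] $S\Op(M)g\equiv\sum_jW_j[(V^{-1}M)_j+O(h)]$, where the subscript selects the $j$th row.
\item[(ii)] Let $R$ be a polynomial in $hD_s$ whose coefficients are semiclassical pseudodifferential operators in $y$, and let $f$ be its principal symbol. Then $RW_j[b]\equiv W_j[f_jb+O(h)]$. Also $W_j[b]\equiv\chi_1(hD_y)W_j[b]$ for a fixed $\chi_1\in C_c^\infty(\R^n\setminus0)$.
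\item[(iii)] $h^{-1}PW_j[b]\equiv W_j[p'_jD_sb+O(h)]$ and $h^{-1}P^*W_j[b]\equiv W_j[I_j^{-1}D_s(I_jp'_jb)+O(h)]$.
\item[(iv)] $\ip{W_j[b]}{W_{j'}[b']}=\delta_{jj'}\int_0^T\ip{\Op(I_jb'^*b)g}{g}\,ds+O(h)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Norm estimates]\label{lem:norm}
For $v\in\cH$, $0\le l<k$ and $0\le\nu\le r$, the following hold.
\begin{enumerate}
\item[(i)] $\|W_j[b]\|_h=O(1)$, and
\[
c\|\Op(M)g\|_{L^2(\cX)}-O(h^{1/2})\le h^\nu\|S\Op(M)g\|_{H^\nu}\le C\|\Op(M)g\|_{L^2(\cX)}+O(h^{1/2}).
\]
In particular, $h^\nu\|u^*\|_{H^\nu}\asymp1$ for small $h$.
\item[(ii)] $\ip{W_j[b](s)}{(hD_s)^lv(s)}_{L^2(\bT^n)}=O(h^{-1/2})\|v\|_h$ for $s\in\{0,T\}$.
\item[(iii)] $\ip{W_j[b]}{v}=\ip{W_j[a_jb]}{v}_h+O(h^{1/2})\|v\|_h$.
\item[(iv)] $h^{k-1}\|v\|_{H^{k-1}}\le C\big(\|v\|_h+\kappa_*^{-1/2}Q_h(v)^{1/2}\big)$ if $\kappa_*>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Resolvent on the rays]\label{lem:res}
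For $\zeta\neq0$ with $|\arg\zeta|\le3\pi/4$, let $m^0=\chi V^{-1}$ and $m=\zeta(\zeta+\cG_z)^{-1}m^0$. Uniformly in $\kappa\ge0$,
\[
|m|_N\le C_N(1+|\zeta|)^{N+1},\qquad |m-m(0)|_N\le C_N|\zeta|(1+|\zeta|)^N,
\]
where $m(0)$ is the value at $s=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We compare resolvents. With $\zeta,m,m^0$ as in Lemma~\ref{lem:res}, put
\[
B=Vm,\qquad \tilde v^\zeta=S\Op(B)g,\qquad v^\zeta=\zeta(\zeta+\cA_h)^{-1}u^* .
\]
The exact resolvent satisfies
\begin{equation}\label{eq:exact}
\zeta\ip{v^\zeta-u^*}{v}_h+Q_h(v^\zeta,v)=0\qquad\text{for all }v\in\cH .
\end{equation}
The rows $m_j$ satisfy the boundary conditions in \eqref{eq:heat} and
\begin{equation}\label{eq:ode}
I_j^{-1}D_s(J_jD_sm_j)=-\zeta(m_j-m_j^0)/a_j .
\end{equation}
Only finitely many symbol norms occur below. Choose $N$ so that those of $m-m(0)$ and $\zeta(m-m^0)$ are $O(\epsilon)$, where $\epsilon=|\zeta|(1+|\zeta|)^N$. The factor $|\zeta|$ in $\epsilon$ is what gives uniformity for large $\tau$.

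\emph{Step 1: the interior term.} We have $PS\Op(B(0))g=0$ exactly. Applying Lemma~\ref{lem:go} to $B-B(0)$ therefore gives
\begin{equation}\label{eq:F}
F:=h^{-1}\rho P\tilde v^\zeta\equiv\sum_jW_j[\rho_jp'_jD_sm_j+O(h\epsilon)] .
\end{equation}
Write $P=\sum_{l\le k}A_l(hD_s)^l$ with differential operators $A_l$ in $y$. Integration by parts gives
\begin{equation}\label{eq:green}
\ip F{h^{-1}Pv}=\ip{h^{-1}P^*F}{v}+\ii\sum_{l<k}\Big[\ip{N_lF}{(hD_s)^lv}_{L^2(\bT^n)}\Big]_{s=0}^{s=T},
\end{equation}
where $N_l=\sum_{l'>l}(hD_s)^{l'-1-l}A_{l'}^*$. By Lemma~\ref{lem:go}(iii) and \eqref{eq:ode},
\[
h^{-1}P^*F\equiv\sum_jW_j[-\zeta(m_j-m_j^0)/a_j+O(h\epsilon)].
\]
Since $\tilde v^\zeta-u^*=S\Op(V(m-m^0))g$, Lemmas~\ref{lem:norm}(i),(iii) and~\ref{lem:go}(i) yield
\begin{equation}\label{eq:int}
\ip{h^{-1}P^*F}{v}=-\zeta\ip{\tilde v^\zeta-u^*}{v}_h+O(h^{1/2}\epsilon)\|v\|_h .
\end{equation}

\emph{Step 2: the boundary terms.} At $s=T$ the leading symbol in \eqref{eq:F} vanishes. By Lemma~\ref{lem:norm}(ii), this endpoint contributes $O(h^{1/2}\epsilon)\|v\|_h$ to \eqref{eq:green}.

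At $s=0$, regard $p$ as a polynomial in $\omega$. The principal symbols $n_l$ of $N_l$ satisfy
\[
\sum_ln_l(\omega)X^l=\frac{p(X)-p(\omega)}{X-\omega}.
\]
For $\omega=\omega_j$ and $X=\omega_{j'}$ this polynomial equals $p'_j\delta_{jj'}$. Hence $n_l(\omega_j)=p'_j(V^{-1})_{jl}$. The leading symbol of $-\ii N_lF(0)$ is thus
\[
-\sum_j(V^{-1})_{jl}J_j\partial_sm_j(0)=-\kappa_lB_l(0),
\]
by the Robin condition in \eqref{eq:heat}, where $B_l$ is the $l$th row of $B$. Together with \eqref{eq:green} and \eqref{eq:int}, this proves
\begin{equation}\label{eq:cons}
\zeta\ip{\tilde v^\zeta-u^*}{v}_h+h^{-2}\ip{\rho P\tilde v^\zeta}{Pv}+\sum_l\kappa_l\ip{\Op(B_l(0))g}{\gamma_lv}=O(h^{1/2}\epsilon)\|v\|_h .
\end{equation}

\emph{Step 3: correction of the traces.} The $\kappa_l$ may be arbitrarily large, so we match the traces exactly. By the Leibniz rule, $\delta_l:=\gamma_l\tilde v^\zeta-\Op(B_l(0))g$ involves only positive powers of $hD_s$ applied to $B$. Hence $\delta_l=\Op(O(h\epsilon))g$. Take $\phi\in C_c^\infty(\R)$ equal to $1$ near $0$, and set
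\[
v_{\rm b}=\phi(s/h)\sum_{l<k}\frac{(\ii s/h)^l}{l!}\,\delta_l .
\]
Then $\gamma_lv_{\rm b}=\delta_l$ and $\|(hD)^\alpha v_{\rm b}\|=O(h^{3/2}\epsilon)$ for $|\alpha|\le\lceil r\rceil$. In particular, $\|v_{\rm b}\|_h=O(h^{3/2}\epsilon)$ and $\|h^{-1}Pv_{\rm b}\|=O(h^{1/2}\epsilon)$. For $E=v^\zeta-\tilde v^\zeta+v_{\rm b}$, equations \eqref{eq:exact} and \eqref{eq:cons} give
\[
|\zeta\ip Ev_h+Q_h(E,v)|\le Ch^{1/2}\epsilon\big((1+|\zeta|)\|v\|_h+Q_h(v)^{1/2}\big).
\]

\emph{Step 4: from the resolvent to the flow.} Take $v=E$. Since $|\arg\zeta|\le3\pi/4$, the left side is at least $c(|\zeta|\|E\|_h^2+Q_h(E))$. Therefore
\[
\|E\|_h+|\zeta|^{-1/2}Q_h(E)^{1/2}\le Ch^{1/2}(1+|\zeta|)^{N+1}.
\]
Using the bounds on $v_{\rm b}$ and Lemma~\ref{lem:norm}(iv), we obtain
\begin{align*}
\|v^\zeta-\tilde v^\zeta\|_h&\le Ch^{1/2}(1+|\zeta|)^{N+1},\\
h^{k-1}\|v^\zeta-\tilde v^\zeta\|_{H^{k-1}}&\le Ch^{1/2}(1+|\zeta|)^{N+1}\big(1+(|\zeta|/\kappa_*)^{1/2}\big).
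\end{align*}
Consider the contour formed by the half-lines $\arg\zeta=\pm3\pi/4$, $|\zeta|\ge1/\tau$, and the arc of $|\zeta|=1/\tau$ that joins them through $1/\tau$. The Dunford formula for $\cA_h$ and for $\cG_z$ gives
\[
e_t-S\Op(M_\tau)g=\frac1{2\pi\ii}\int e^{\tau\zeta}(v^\zeta-\tilde v^\zeta)\frac{d\zeta}{\zeta}.
\]
After the substitution $\zeta\mapsto\zeta/\tau$, the two bounds integrate to $Ch^{1/2}(1+\tau^{-N-1})$ and to this quantity times $1+(\kappa_*\tau)^{-1/2}$. Since $\kappa_*\le1$ and $h^\nu\|u^*\|_{H^\nu}\asymp1$, the theorem follows.
\end{proof}

The same contour integral and Lemma~\ref{lem:res} show that the symbols $\chi M_\tau$, for $\tau\ge\tau_0$ and $\kappa\ge0$, are bounded in every $C^N$ norm.

\subsection{Training time and propagation failure}

Let $\mu(z)$ be the smallest eigenvalue of $\cG_z$, and let $\mu_*$ be its minimum over $1\le|\eta|\le2$ and $y\in\bT^n$. Let $t_\lambda(\varepsilon)$ be the first time after which $\|e_t\|_{H^{k-1}}\le\varepsilon\|u^*\|_{H^{k-1}}$ always holds for all $u^*\in\cU_\lambda$.

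\begin{corollary}[Training time]\label{cor:time}
There is $C_0$ such that for every sufficiently small $\varepsilon$, all $\lambda\ge\lambda_0(\varepsilon)$ and all positive weights,
\[
\big|\mu_*\lambda^{-(2r-2k+2)}t_\lambda(\varepsilon)-\log(1/\varepsilon)\big|\le C_0,\qquad c\kappa_*\le\mu_*\le C\kappa_* .
\]
In particular, $t_\lambda(\varepsilon)/\log(1/\varepsilon)$ has the order \eqref{eq:law}.
\end{corollary}

\begin{proof}
We have $\|m\|_z^2\le C(|Vm(0)|^2+\|\partial_sm\|^2)\le C\kappa_*^{-1}\fq_z(m)$, so $\mu(z)\ge c\kappa_*$. Testing with the columns of $V^{-1}$ and with $(s,0,\dots,0)$ gives $\mu(z)\le C\kappa_*$.

We claim that $M_\tau(\cdot,z):\C^k\to L^2([0,T];\C^k)$ has norm $\asymp e^{-\mu(z)\tau}$. The upper bound is immediate. For the lower bound, let $\varphi$ be a real normalized ground state. Suppose that $\varphi_j(s_0)=0$ for some $s_0\in(0,T)$. Let $\tilde\varphi$ have $j$th component $\varphi_j1_{[s_0,T]}$ and all other components zero. Then
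\[
\fq_z(\tilde\varphi)=\fq_z(\varphi,\tilde\varphi)=\mu(z)\|\tilde\varphi\|_z^2,
\]
so $\tilde\varphi$ also solves the eigenvalue equation. Uniqueness for ordinary differential equations gives $\tilde\varphi=0$, and then $\varphi_j=0$. Thus no component of $\varphi$ changes sign. Let $m^0$ be the constant vector of these signs. Then
\[
\ip{e^{-\tau\cG_z}m^0}{\varphi}_z=e^{-\mu(z)\tau}\sum_j\int_0^T\frac{I_j}{a_j}|\varphi_j|\ge\frac{e^{-\mu(z)\tau}}{\|\varphi\|_\infty}.
\]
Since $\|\varphi\|_\infty\le C\|\varphi\|_{H^1(0,T)}\le C$, the claim follows.

For a symbol $M$, the supremum of $\|\Op(M)g\|_{L^2(\cX)}$ over our normalized data tends to the maximum of $\|M(\cdot,z)\|$ over $1\le|\eta|\le2$. The upper bound is G\aa rding's inequality, and the lower bound follows by testing with coherent states. By compactness, the convergence is uniform on sets bounded in every $C^N$ norm. Theorem~\ref{thm:main} and Lemma~\ref{lem:norm}(i) now show that, for $\mu_*\tau\ge1$, the worst relative error lies between $ce^{-\mu_*\tau}-o(1)$ and $Ce^{-\mu_*\tau}+o(1)$. The $o(1)$ is uniform in $\tau$ and in the weights, which proves the corollary.
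\end{proof}

\begin{corollary}[Diffusive front]\label{cor:front}
Fix $s_0\in(0,T)$ and $\tau>0$, and let $t=\tau\lambda^{2r-2k+2}$. With $c,C$ independent of $s_0$ and $\tau$,
\[
\limsup_{\lambda\to\infty}\ \sup_{w\ge0}\ \sup_{u^*\in\cU_\lambda}\frac{\|u_t\|_{H^r([s_0,T]\times\bT^n)}}{\|u^*\|_{H^r}}\le Ce^{-cs_0^2/\tau}.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} we may replace $u_t$ by $S\Op(\mathrm{Id}-M_\tau)g$. Multiply the symbol by a cutoff that equals $1$ on $[s_0,T]$ and $0$ on $[0,3s_0/4]$. As in the last proof, it suffices to bound $e^{-\tau\cG_z}m^0-m^0$ in $L^2(3s_0/4,T)$ for constant unit vectors $m^0$. We may assume $\tau\le s_0^2$.

Take $\phi$ equal to $0$ near $0$ and to $1$ on $[s_0/2,T]$, with $|\phi^{(i)}|\le Cs_0^{-i}$ for $i\le2$. On $[3s_0/4,T]$,
\[
e^{-\tau\cG_z}m^0-m^0=e^{-\tau\cG_z}(1-\phi)m^0-\int_0^\tau e^{-\tau'\cG_z}\cG_z(\phi m^0)\,d\tau' .
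\]
The functions $(1-\phi)m^0$ and $\tau\cG_z(\phi m^0)$ are bounded in $L^2$ and supported in $[0,s_0/2]$. We apply the Davies--Gaffney argument. For $\psi=\vartheta(s-s_0/2)_+$, solutions of \eqref{eq:heat} satisfy
\[
\partial_\tau\|e^\psi m\|_z^2=-2\operatorname{Re}\fq_z(m,e^{2\psi}m)\le C\vartheta^2\|e^\psi m\|_z^2 .
\]
Both terms above are therefore at most $Ce^{C\vartheta^2\tau-\vartheta s_0/4}$. Choose $\vartheta$ to be a small multiple of $s_0/\tau$.
\end{proof}

\subsection{Adaptive weighting and sampling}

We now let the loss change at every step. An \emph{adaptive scheme} is a kernel gradient descent $e_{i+1}=(\mathrm{Id}-\cA_i)e_i$, $e_0=u^*$, in which $\cA_i$ represents on $\cH$ the form
\[
Q_i(v)=\int_\cX|\cT v|^2d\rho_i+Q_i^0(v).
\]
Here $\rho_i$ is any finite nonnegative measure, and $Q_i^0$ is any nonnegative Hermitian form of the Cauchy data of $v$. The step size is absorbed in $Q_i$, and we impose the usual step size condition $\|\cA_i\|\le1$. The choices may be random, and may depend on the past and on $u^*$. This covers resampling, pointwise weights, causal weights and loss balancing.

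\begin{theorem}[Optimal number of steps]\label{thm:adaptive}
Fix $s_0\in(0,T]$. There are $c,C,\lambda_0$ such that the following holds for $\lambda\ge\lambda_0$ and $u^*\in\cU_\lambda$.
\begin{enumerate}
\item[(a)] Suppose $\|u^*\|_{C^{k-1}([0,s_0]\times\bT^n)}\le R\|u^*\|_{H^{k-1}}$. For every adaptive scheme and every $N\le cR^{-2}\lambda^{2r-2k+2}$,
\begin{equation}\label{eq:stuck}
\|e_N\|_{H^\nu}\ge c\|u^*\|_{H^\nu}\qquad(0\le\nu\le r).
\end{equation}
\item[(b)] Suppose $Q_i^0(v)=\sum_lw_{i,l}\|\partial_s^lv(0)\|^2$ with scalar weights, and $\gamma_lu^*=0$ for $1\le l<k$. Then \eqref{eq:stuck} holds for every $N\le c\lambda^{2r}$.
\item[(c)] Let every $Q_i(v)$ be the same small constant multiple of $\|\cT v\|^2+\sum_l\|\partial_s^lv(0)\|^2_{H^{k-1-l}(\bT^n)}$. Then $\|e_N\|_{H^{k-1}}^2\le CN^{-1}\lambda^{2r-2k+2}\|u^*\|^2_{H^{k-1}}$.
\end{enumerate}
\end{theorem}

For plane wave data, the WKB construction \cite{lax} gives $R=O(1)$ if $s_0$ is small enough to precede the caustics. So (a) and (c) show that $\lambda^{2r-2k+2}$ is the optimal order for the number of steps.

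\begin{proof}
Normalize $\|g\|=1$ and let $\psi=\phi(s)^2u^*$. In case (a), $\phi$ is a smooth function that vanishes near $0$ and equals $1$ on $[s_0/2,T]$. In case (b), $\phi=1$.

Since $0\le\cA_i\le\mathrm{Id}$, we have $\|e_{i+1}\|_\cH^2\le\|e_i\|_\cH^2-Q_i(e_i)$. Hence $\|e_N\|_h\le C$ and $\sum_iQ_i(e_i)\le Ch^{-2r}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:drift}
|\ip{u^*-e_N}{\psi}_h|=h^{2r}\Big|\sum_{i<N}Q_i(e_i,\psi)\Big|\le C\big(Nh^{2r}\max_{i<N}Q_i(\psi)\big)^{1/2}.
\end{equation}

In case (a), let $f$ be a fixed smooth solution of $\cT f=1$. Then $\rho_i(\cX)\le Q_i(f)\le\|f\|_\cH^2$. The function $\psi$ has zero Cauchy data, and $\cT\psi=[\cT,\phi^2]u^*$. This commutator has order $k-1$ and is supported in $s\le s_0$. So $Q_i(\psi)\le CR^2h^{2-2k}$. In case (b), $Q_i(\psi)=w_{i,0}\le Q_i(1)\le\|1\|_\cH^2$. In both cases the right side of \eqref{eq:drift} is as small as we wish when the constant in the bound on $N$ is small.

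Put $m^0=\chi V^{-1}$ and $F=\sum_jW_j[\phi^2m_j^0/a_j]$. By Lemmas~\ref{lem:go}(i) and~\ref{lem:norm}(iii),
\[
\ip v\psi_h=\ip vF+O(h^{1/2})\|v\|_h .
\]
With $v=u^*$, Lemma~\ref{lem:go}(iv) and G\aa rding's inequality give $\operatorname{Re}\ip{u^*}\psi_h\ge c$. With $v=e_N$, \eqref{eq:drift} then gives $|\ip{e_N}F|\ge c/2$. Since $F\equiv\chi_1(hD_y)F$, we also have $|\ip{e_N}F|\le Ch^\nu\|e_N\|_{H^\nu}$. This proves \eqref{eq:stuck}.

In case (c), the form is bounded on $\cH$, and the spectral theorem gives $Q_i(e_N)\le\|u^*\|_\cH^2/(2N)$. Now use \eqref{eq:energy} and $\|u^*\|_\cH\asymp\lambda^{r-k+1}\|u^*\|_{H^{k-1}}$.
\end{proof}

\subsection{Tanh networks}\label{sec:tanh}

The tanh NTK is smooth, so Lemma~\ref{lem:symbol} does not apply to it. We show by a separate argument that the heat equation persists for convection. Let $n=1$, $\iota=\iota_2$ and $\sigma=\tanh$, with any depth $L$. Then $K$ is a convolution operator on $\bT^2$. Denote its eigenvalues by $\hat K(\omega,\eta)$, $(\omega,\eta)\in\Z^2$. They are even in each variable.

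\begin{theorem}[Convection]\label{thm:tanh}
Fix $T<2\pi$, $\rho=1$ and $w_0>0$. Let $\cT=\partial_s+\beta\partial_y$ and $u^*=\sin\lambda(y-\beta s)$, with real $\beta\ge1$ and an integer $\lambda\ge1$. Put $\Omega=\beta\lambda$ and $A=\hat K(\lfloor\Omega\rfloor,\lambda)$. Let $m$ solve
\begin{equation}\label{eq:robin}
\partial_\tau m=\partial_s^2m,\qquad \partial_sm(\tau,0)=w_0m(\tau,0),\qquad \partial_sm(\tau,T)=0,\qquad m(0,s)=1 .
\end{equation}
As $\Omega\to\infty$, we have $\log(1/A)\asymp\Omega^{2/3}$ and, for every $\tau>0$,
\[
\sup_{(s,y)\in\cX}\big|u_{\tau/A}(s,y)-(1-m(\tau,s))\,u^*(s,y)\big|\longrightarrow0 .
\]
\end{theorem}

The case $\lambda=1$, $\beta\to\infty$ is the test problem of \cite{krish}.

\begin{proof}
Let $\omega_0=\lfloor\Omega\rfloor$, $\delta=\Omega-\omega_0$ and $R(j)=\hat K(\omega_0-j,\lambda)/A$ for $j\in\Z$. Lemma~\ref{lem:tanh} gives the order of $\log(1/A)$, and also
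\begin{equation}\label{eq:R}
R(j)\to1\ \text{ for each }j,\qquad |\log R(j)|\le C|j|^{3/4}.
\end{equation}
Call $\varphi$ a test function on $\bT$ if $|\hat\varphi(j)|\le Ce^{-c|j|^{4/5}}$ for some $c,C$. This is a Gevrey class and contains cutoffs. By dominated convergence, $R(D)\varphi\to\varphi$ in $H^1(\bT)$.

By linearity we may replace $u^*$ by $e^{\ii(\lambda y-\Omega s)}$. Extend it to $\bT^2$ by a test cutoff in $s$ that equals $1$ on $[0,T]$ and is supported in an interval of length less than $2\pi$. The error then has the form $e_{\tau/A}=e^{\ii(\lambda y-\omega_0s)}v(\tau,s)$. Let $m_\Omega=e^{\ii\delta s}v$ on $[0,T]$ and $\fq(m)=\int_0^T|\partial_sm|^2+w_0|m(0)|^2$. Equation \eqref{eq:flow} becomes
\begin{equation}\label{eq:weak}
\ip{v(\tau)-v(0)}\varphi_{L^2(\bT)}=-\int_0^\tau\fq\big(m_\Omega,e^{\ii\delta s}R(D)\varphi\big)\,d\tau' .
\end{equation}
This is a gradient flow for the norm $\|R(D)^{-1/2}v\|$. By \eqref{eq:R}, that norm is bounded at $\tau=0$ uniformly in $\Omega$, and hence at all times. The spectral theorem gives $\fq(m_\Omega)\le\fq(1)=w_0$ and $\fq(\partial_\tau m_\Omega)\le C\tau^{-2}$.

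The form $\fq$ is coercive on $H^1(0,T)$. So along a subsequence $\delta$ converges, and $m_\Omega$ converges to some $m_\infty$, locally uniformly on $(0,\infty)\times[0,T]$ and weakly in $H^1(0,T)$ for each $\tau>0$. We keep the letter $\delta$ for the limit. The right side of \eqref{eq:weak} tends to
\[
\Phi(\varphi)=-\int_0^\tau\fq(m_\infty,e^{\ii\delta s}\varphi)\,d\tau'.
\]
The left side is at most $C\|R(D)^{1/2}\varphi\|$ in absolute value, so $|\Phi(\varphi)|\le C\|\varphi\|$. Thus $\Phi$ is represented by a function in $L^2(\bT)$. By the formula for $\Phi$, this function vanishes outside $[0,T]$. Taking $\varphi$ supported in $(0,T)$ in \eqref{eq:weak} shows that it equals $e^{-\ii\delta s}(m_\infty(\tau)-1)$ there. By density,
\[
\int_0^T(m_\infty(\tau)-1)\bar\varphi\,ds=-\int_0^\tau\fq(m_\infty,\varphi)\,d\tau'\qquad\text{for all }\varphi\in H^1(0,T).
\]
This is the weak form of \eqref{eq:robin}, whose solution is unique. Hence $m_\infty=m$ and the whole family converges. Taking imaginary parts completes the proof.
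\end{proof}

\subsection{Comparison with the spectrum}

The symbol also gives the eigenvalue asymptotics behind the experiments of \cite{gan}. For regression with ReLU networks, this use of the Birman--Solomyak theorem is due to \cite{vy}.

\begin{proposition}[Weyl law]\label{prop:weyl}
Let Assumption~\ref{as:net} hold, and let $\cT$ be any differential operator of order $k\ge0$ with smooth coefficients. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of the kernel $\cT_x\cT_{x'}K$ on $L^2(\cX)$ satisfy
\[
\lim_{j\to\infty}j\,\mu_j^{d/(2r-2k)}=(2\pi)^{-d}\operatorname{vol}\{(x,\xi)\in\cX\times\R^d:\ a\,p^2>1\}.
\]
\end{proposition}

\begin{proof}
The theorem of Birman and Solomyak \cite{bs} states that a nonnegative classical operator of order $-\nu<0$ on a closed $d$-manifold, with principal symbol $f$, satisfies $j\mu_j^{d/\nu}\to(2\pi)^{-d}\operatorname{vol}\{f>1\}$. No ellipticity is required. Embed a neighborhood of $\cX$ in a torus and apply this to $\phi\cT K\cT^*\phi$ for smooth cutoffs $\phi\ge0$. Its principal symbol is $\phi^2ap^2$, and its eigenvalues increase with $\phi$. Approximating $1_\cX$ from above and below gives the result.
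\end{proof}

Frequency $\lambda$ corresponds to $j\asymp\lambda^d$, and so to $\mu_j^{-1}\asymp\lambda^{2r-2k}$. For the Laplacian this speed is attained. Indeed, the form $\|\Delta v\|^2+\|v\|^2_{H^{3/2}(\partial\cX)}$ is coercive on $H^2$. By the proof of Theorem~\ref{thm:adaptive}(c), it learns any target in $\cU_\lambda$, regarded as the solution of a Poisson problem, to a fixed relative $H^2$ accuracy in $O(\lambda^{2r-4})$ steps. Regression likewise takes $O(\lambda^{2r})$ steps in $L^2$.

The wave operator has the same eigenvalue exponent as the Laplacian. Yet with the same network and the same plane wave target, it needs at least $c\lambda^{2r-2}$ steps under every adaptive scheme. So the decay rate of the eigenvalues does not determine the spectral bias.

\section{Examples}\label{sec:ex}

In this section we solve \eqref{eq:heat} in some standard cases. We take $\iota=\iota_2$, so that $a=a_0|\xi|^{-2r}$ for a constant $a_0$, and $\rho=1$ unless stated otherwise.

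\paragraph{Convection.} Let $\cT=\partial_s+\beta\partial_y$ with fixed $\beta$, and $u^*=\sin\lambda(y-\beta s)$. Theorem~\ref{thm:main} gives
\[
u_t\approx\big(1-m(\bar a\tau,s)\big)u^*,\qquad \bar a=a_0(1+\beta^2)^{-r},
\]
with $m$ from \eqref{eq:robin}. The network has the correct phase everywhere, and its amplitude fades away from $s=0$. The decay rate is $\bar a\vartheta^2$, where $\vartheta\tan(\vartheta T)=w_0$ and $0<\vartheta<\pi/2T$. It saturates at $\pi^2\bar a/4T^2$ as $w_0\to\infty$.

For any other density of mean one, some ray has $\int_0^T\rho\,ds\le T$. The test function $m=s$ bounds the rate on that ray by $3\bar a/T^2$. So a fixed sampling density improves the saturated rate by a factor of at most $12/\pi^2$.

\paragraph{A spurious standing wave.} Let $\cT=\partial_s^2-\partial_y^2$, $w_0=w_1=1$ and $u^*=\sin\lambda(y-s)$. At $|\eta|=1$, the system \eqref{eq:heat} decouples in the variables $(b_0,b_1)=Vm$. It gives
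\[
u_t\approx(1-b_0)\sin\lambda y\cos\lambda s-(1-b_1)\cos\lambda y\sin\lambda s .
\]
Here $b_l$ starts from $1$ and solves $\partial_\tau b_l=4a_0\partial_s^2b_l$, with $2\partial_sb_l=\kappa_lb_l$ at $s=0$ and $\partial_sb_l=0$ at $s=T$. We have $\kappa_0=\lambda^{-2}$ and $\kappa_1=1$. Throughout the range $\lambda^{2r-2}\ll t\ll\lambda^{2r}$, the network is therefore close to the standing wave $-\cos\lambda y\sin\lambda s$. It has created a left-moving wave that is absent from the solution.

\paragraph{Variable media.} For $\cT=\partial_s^2-\nabla\cdot(v(y)^2\nabla)$, we have $\mathfrak d=0$, and $\omega_j$ is constant on rays. Hence $I_j=1$, and the equation on the rays issuing from $(y,\eta)$ is
\[
\partial_\tau m_j=4v(y)^2|\eta|^2a_j\,\partial_s(\rho_j\partial_sm_j).
\]
It remains valid after the rays cross.

\section{Conclusion}\label{sec:con}

For strictly hyperbolic equations, kernel gradient flow carries the data into the domain by diffusion along rays. This determines the shape of the partly trained network and the training time for all loss weights. The slower eigenvalue decay caused by the differential operator gives no gain in order when the weights are fixed. Measuring the initial error in the energy norm recovers a factor $\lambda^{2k-2}$. Recovering the remaining factor $\lambda^2$ requires more than reweighting or resampling the residual.

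Our results are limited to the kernel regime, linear equations and periodic space variables. For tanh we have treated only convection. Reflecting boundaries and optimizers such as Adam are not covered.

\appendix

\section{Symbol of the NTK}\label{app:symbol}

\begin{proof}[Proof of Lemma~\ref{lem:symbol}]
Let $f(\varrho)=\E\,\sigma(u)\sigma(v)$ for standard Gaussians with correlation $\varrho$, and let $f_\ell$ be its $\ell$th iterate. By homogeneity, \eqref{eq:rec} gives
\[
K=(|\iota(x)||\iota(x')|)^{q^L}\,\Theta_L(\hat\iota(x)\cdot\hat\iota(x')),\qquad
\Theta_0=\varrho,\qquad\Theta_\ell=f_\ell+\Theta_{\ell-1}\cdot(f'\circ f_{\ell-1}).
\]
We have $f(1)=1$ and $f'(1)=\gamma:=q^2/(2q-1)$. Differentiation in $\varrho$ differentiates both copies of $\sigma$ \cite[Proposition A.1]{gan}, so
\[
f^{(q)}(\varrho)=c_q^2(q!)^2\,\frac{\pi-\arccos\varrho}{2\pi}.
\]
In particular, $K$ is smooth off the diagonal.

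Put $\delta=1-\varrho$. Since $\arccos(1-\delta)/\sqrt{2\delta}$ is analytic and equals $1$ at $0$, the functions $f$ and $f'$ are convergent series in $\sqrt\delta$. The first non-integer power in $f$ is $\delta^{q+1/2}$. In $f'$ it is $\delta^{q-1/2}$, with a coefficient $b$ of sign $(-1)^q$. By induction, $1-f_\ell=\gamma^\ell\delta(1+O(\delta))$ has no non-integer power below $\delta^{q+1/2}$. The recursion then gives
\[
\Theta_\ell=A_\ell(\delta)+\delta^{q-1/2}B_\ell(\delta),\qquad
B_\ell(0)=\gamma B_{\ell-1}(0)+b\,\gamma^{(\ell-1)(q-1/2)}\Theta_{\ell-1}(1),
\]
where $A_\ell,B_\ell$ are analytic near $0$ and $B_0=0$. Thus $(-1)^qB_L(0)>0$.

The function $\delta=\frac12|\hat\iota(x)-\hat\iota(x-v)|^2=\frac12v^\top G_xv+O(|v|^3)$ is smooth. Up to a smooth function, $K(x,x-v)$ therefore has an asymptotic expansion in terms homogeneous in $v$ of degrees $2q-1,2q,\dots$, smooth for $v\ne0$, and this expansion can be differentiated. Its Fourier transform in $v$ is a classical symbol of order $-(d+2q-1)$. Away from the origin, the transform of $|v|^{2q-1}$ is $2^{2r}\pi^{d/2}\Gamma(r)\Gamma(\frac12-q)^{-1}|\xi|^{-2r}$. This gives the formula for $a$, with
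\[
C_{d,q,L}=2^{d+q-1/2}\pi^{d/2}\,\Gamma(r)\,B_L(0)/\Gamma(\tfrac12-q)>0 .
\]

It remains to identify $\cH$. By duality it suffices to prove $\ip{KF}F\asymp\|F\|_{H^{-r}}^2$ for distributions $F\in H^{-r}(\R\times\bT^n)$ supported in $\cX$. The upper bound follows from the order of $K$. G\aa rding's inequality gives
\[
\ip{KF}F\ge c\|F\|^2_{H^{-r}}-C\|F\|^2_{H^{-r-1/2}}.
\]
By compactness, we need only show that $\ip{KF}F=0$ implies $F=0$.

The Hermite expansion shows that $\Theta_L$ has nonnegative Taylor coefficients. Infinitely many are positive, because $\Theta_L$ is not a polynomial. If $\ip{KF}F=0$, then $|\iota|^{q^L}F$ annihilates the homogeneous polynomials in $\hat\iota$ of infinitely many degrees. Since $|\hat\iota|=1$, it annihilates all even polynomials or all odd polynomials. The image of $\hat\iota$ lies in an open hemisphere, so every smooth function near $\cX$ extends to an even and to an odd smooth function on the sphere. Hence $F=0$.
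\end{proof}

\begin{lemma}\label{lem:tanh}
In the setting of Theorem~\ref{thm:tanh}, $ce^{-C|\xi|^{2/3}}\le\hat K(\xi)\le Ce^{-c|\xi|^{2/3}}$ for $\xi\in\Z^2$, and \eqref{eq:R} holds.
\end{lemma}

\begin{proof}
Here $K(x,0)=\Theta\big((1+\cos s+\cos y)/3\big)$, where $\Theta=\sum_j\vartheta_j\varrho^j$ and $\vartheta_j\ge0$. We first show that
\begin{equation}\label{eq:theta}
\vartheta_j\le Ce^{-c\sqrt j}\ \text{ for all }j,\qquad \vartheta_j\ge e^{-C\sqrt j}\ \text{ for odd }j .
\end{equation}
Cauchy's estimate gives $\|\sigma^{(N)}\|_\infty\le C^{N+1}N!$. So the expectations in \eqref{eq:rec}, as functions of the correlation, have $N$th derivatives bounded by $C^{N+1}(N!)^2$. This Gevrey class is closed under products and composition. Hence $\vartheta_j(j/2)^N\le\Theta^{(N)}(1)\le C^{N+1}N^{2N}$ for $N\le j/2$. Taking $N$ to be a small multiple of $\sqrt j$ gives the upper bound.

For the lower bound, the factors $\E\,\sigma'(u)\sigma'(v)$ in \eqref{eq:rec} have positive constant terms. So $\vartheta_j\ge c(\E\,\sigma^{(j)}(Z))^2/j!$, where $Z$ is a standard Gaussian. The Fourier transform of $\sigma'$ is $\pi\xi/\sinh(\pi\xi/2)$. For odd $j$ this gives
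\[
|\E\,\sigma^{(j)}(Z)|=\int_0^\infty\frac{\xi^je^{-\xi^2/2}}{\sinh(\pi\xi/2)}\,d\xi\ge(j/e)^{j/2}e^{-C\sqrt j},
\]
by restricting the integral to $[\sqrt j,\sqrt j+1]$. Stirling's formula completes \eqref{eq:theta}.

Let $X_j$ be the random walk on $\Z^2$ that stays put with probability $1/3$ and otherwise moves to a uniformly chosen neighbor. Then $\hat K(\xi)=4\pi^2\sum_j\vartheta_j\mathbb P(X_j=\xi)$. For $j\ge\max\{1,|\xi|_1\}$, the Gaussian bounds \cite{delmotte} state that
\[
cj^{-1}e^{-C|\xi|^2/j}\le\mathbb P(X_j=\xi)\le Cj^{-1}e^{-c|\xi|^2/j}.
\]
The upper bound on $\hat K$ follows from $\sqrt j+|\xi|^2/j\ge|\xi|^{2/3}$. The lower bound follows by keeping one odd $j\asymp|\xi|^{4/3}$.

Next, expand in powers of $(1+\cos s)/2$ and $\cos y$. This gives
\[
\hat K(\omega,\lambda)=\sum_l\pi_l\,b_l(\omega),\qquad b_l(\omega)=4^{-l}\binom{2l}{l+\omega}\le e^{-\omega^2/l},
\]
where the $\pi_l\ge0$ do not depend on $\omega$ and $\sum_l\pi_l\le C$. Let $\Omega/3\le\omega\le2\Omega$, and recall that $\lambda\le\Omega$. The terms with $l\le\Omega^{5/4}$ sum to at most $Ce^{-c\Omega^{3/4}}$, which is less than $\Omega^{-1}\hat K(\omega,\lambda)$ for large $\Omega$. For the other terms,
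\[
\frac{b_l(\omega+1)}{b_l(\omega)}=\frac{l-\omega}{l+\omega+1}=1+O(\Omega^{-1/4}).
\]
So $\hat K(\omega+1,\lambda)/\hat K(\omega,\lambda)=1+O(\Omega^{-1/4})$, and $|\log R(j)|\le C|j|\Omega^{-1/4}$ for $|j|\le\Omega/2$. For $|j|>\Omega/2$, the bounds on $\hat K$ give $|\log R(j)|\le C|j|^{2/3}$. This proves \eqref{eq:R}.
\end{proof}

\section{Auxiliary results}\label{app:aux}

We use two classical facts; see \cite[\S\S23.1--23.2]{hor} and \cite[Chapters IV and VIII]{taylor}. The operators below depend smoothly on $s$ in a neighborhood of $[0,T]$.

\emph{Factorization.} For each $j$ there is a classical first-order pseudodifferential operator $\Lambda_j(s)$ on $\bT^n$, with principal symbol $\omega_j$, such that $\cT=\mathcal Q_j(D_s-\Lambda_j)+\mathcal R_j$. Here $\mathcal Q_j$ is a polynomial in $D_s$ with pseudodifferential coefficients, and $\mathcal R_j(s)$ is smoothing on $\bT^n$.

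\emph{Egorov's theorem.} Let $\Lambda(s)$ be a classical first-order operator with real principal symbol. The solution of $D_sU=\Lambda U$, $U(0)=\mathrm{Id}$, is invertible on every Sobolev space. If $R$ is pseudodifferential, then so is $U^{-1}RU$. Its principal symbol and its essential support are those of $R$, pulled back along the rays. This applies to semiclassical symbols supported in an annulus, since they form bounded families in $S^0_{1,0}$.

\begin{proof}[Proof of Lemma~\ref{lem:go}]
Let $U_j$ be the propagator of $\Lambda_j$. Smoothing operators map $\Op(b)g$ to functions $\equiv0$. Part (ii) follows from Egorov's theorem and the identity
\[
U_j^{-1}hD_sU_j=hD_s+U_j^{-1}h\Lambda_jU_j .
\]
For $\chi_1$ we take a cutoff equal to $1$ near all rays that start in $\frac12\le|\eta|\le3$. It exists because $|\eta_j(s)|\asymp|\eta|$ by homogeneity.

For (i), the scaled Cauchy data of $\sum_jU_jf_j$ are obtained from $(f_j)$ by a matrix of operators with semiclassical principal symbol $V$. Inverting this matrix symbolically on the annulus gives row operators $E_j$, independent of $s$, with principal symbols $(V^{-1})_j$. On data localized to the annulus, $S-\sum_jU_jE_j$ solves a Cauchy problem whose data and source are $O(h^N)$ in $H^N$, for any prescribed $N$. By well-posedness it is negligible together with its $s$-derivatives. Composing with $\Op(M(s))$ gives (i).

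For (iii), write $U_j^{-1}PU_j=\sum_{l=0}^kP_l(hD_s)^l$. The principal symbol of this operator is $p(s,y_j,\omega+\omega_j,\eta_j)$, so $P_1$ has principal symbol $p'_j$. By the factorization, $P_0$ is smoothing. This proves the first formula.

Next, $Y=U_j^*U_j$ is an invertible pseudodifferential operator of order zero. To see this, write $U_j=\tilde UZ$, where $\tilde U$ is the unitary propagator of $\frac12(\Lambda_j+\Lambda_j^*)$. By Egorov's theorem, $Z$ solves a linear evolution equation with a pseudodifferential generator of order zero. So $Z$ and $Z^{-1}$ are pseudodifferential, and $Y=Z^*Z$. Let $\tilde I>0$ be the principal symbol of $Y$. The identity
\[
U_j^{-1}P^*U_j=Y^{-1}\sum_l(hD_s)^lP_l^*\,Y
\]
proves the second formula with $\tilde I$ in place of $I_j$. Now $h^{-1}(P^*-P)$ is a semiclassical differential operator with principal symbol $\ii\mathfrak d$. Subtracting the two formulas and comparing symbols with (ii) gives $\partial_s(\tilde Ip'_j)=-\mathfrak d_j\tilde I$. Since $\tilde I(0)=1$, we have $\tilde I=I_j$. This also proves (iv) for $j=j'$.

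For $j\ne j'$, the symbol $\omega-\omega_{j'}$ does not vanish on the $j$th rays. By (ii), $W_j[b]=(hD_s-h\Lambda_{j'})W_j[\tilde b]+O_{L^2}(h)$ for some symbol $\tilde b$. Integrate by parts. The boundary terms are $O(h)$, and $(hD_s-h\Lambda_{j'}^*)W_{j'}[b']=O_{L^2}(h)$ by (ii). This proves (iv).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Interpolation gives, for $0\le\nu\le r$,
\begin{equation}\label{eq:interp}
c\|\chi_1(hD_y)v\|\le h^\nu\|v\|_{H^\nu}\le C\sum_{|\alpha|\le\lceil r\rceil}\|(hD)^\alpha v\| .
\end{equation}

(i) By Lemma~\ref{lem:go}(ii), $\|(hD)^\alpha W_j[b]\|\le C\|\Op(b)g\|+O(h)$. With \eqref{eq:interp} and Lemma~\ref{lem:go}(i), this gives the upper bounds. The lower bound follows from \eqref{eq:interp}, the orthogonality in Lemma~\ref{lem:go}(iv), and the boundedness of $U_j^{-1}$ and $V$.

(ii) By the trace theorem,
\[
\|\chi_1(hD_y)(hD_s)^lv(s)\|\le Ch^{r-l-1/2}\,h^l\,\|\partial_s^lv(s)\|_{H^{r-l-1/2}(\bT^n)}\le Ch^{-1/2}\|v\|_h .
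\]
Now use $W_j[b]\equiv\chi_1(hD_y)W_j[b]$.

(iii) Extend $b$ smoothly in $s$, with support in a slightly larger interval, and cut off $K$ outside that interval. Put $F=W_j[b]$. The reproducing property gives $\ip Fv=\ip{h^{-2r}K1_\cX F}{v}_h$. By \eqref{eq:interp} and Lemma~\ref{lem:go}(ii), it suffices to show, for $|\alpha|\le\lceil r\rceil$, that
\begin{equation}\label{eq:claim}
R\,1_\cX F=W_j[(\xi^\alpha a)_jb]+O_{L^2(\cX)}(h^{1/2}),\qquad R=(hD)^\alpha h^{-2r}K\chi_1(hD_y).
\end{equation}
By Lemma~\ref{lem:symbol}, $R$ is a semiclassical operator in $(s,y)$ with symbol $f=\xi^\alpha a\chi_1+O(h)$. This symbol has compact support in $\eta$. All its derivatives are $O((1+|\omega|)^{-2})$, because $2r-\lceil r\rceil\ge2$.

The operator-valued kernel of $R$ in $(s,s')$ therefore has norm at most $Ch^{-1}(1+|s-s'|/h)^{-2}$ on $L^2(\bT^n)$. Removing the factor $1_\cX$ changes the left side of \eqref{eq:claim}, at time $s$, by at most $C(1+\min\{s,T-s\}/h)^{-1}$. This is $O(h^{1/2})$ in $L^2(0,T)$.

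Next write $f=f|_{\omega=\omega_j}+\tilde f\cdot(\omega-\omega_j)$, where $\tilde f$ has bounded derivatives. Then
\[
RF=\Op(f|_{\omega=\omega_j})F+\tilde f(x,hD)(hD_s-h\Lambda_j)F+O_{L^2}(h).
\]
We have $(hD_s-h\Lambda_j)F=hW_j[D_sb]$. So Lemma~\ref{lem:go}(ii) gives \eqref{eq:claim}.

(iv) Let $\Pi=\psi(hD_y)$ and $\Pi'=\psi'(hD_y)$, where $\psi,\psi'\in C_c^\infty(\R^n)$ equal $1$ near $0$, and $\psi=1$ near the support of $\psi'$. For $\nu\le r$,
\[
h^\nu\|(1-\Pi)v\|_{H^\nu}+h^\nu\|(1-\Pi')v\|_{H^\nu}\le C\|v\|_h .
\]
On $L^2$ we have $[c_\alpha,\Pi]=O(h)$ and $[c_\alpha,\Pi]\Pi'=O(h^N)$ for all $N$. Hence $h^{k-1}\|[\cT,\Pi]v\|\le C\|v\|_h$. Applying \eqref{eq:energy} to $\Pi v$ gives
\[
h^{k-1}\|\Pi v\|_{H^{k-1}}\le C\Big(\|v\|_h+h^{-1}\|Pv\|+\sum_l\|\gamma_lv\|\Big).
\]
The last two terms are at most $C\kappa_*^{-1/2}Q_h(v)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
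We work with one column and use the unknown $B=Vm$. The equation is
\[
\zeta\ip m{m'}_z+\fq_z(m,m')=\zeta\ip{m^0}{m'}_z\qquad\text{for all }m'=V^{-1}B'.
\]
Equip $H^1([0,T];\C^k)$ with the norm
\[
\|B\|_\zeta^2=|\zeta|\|B\|^2+\|\partial_sB\|^2+\sum_l\kappa_l|B_l(0)|^2 .
\]
For $B'=B$, the modulus of the left side is at least $c\|B\|_\zeta^2$. In these unknowns the boundary term does not depend on $z$. So all $z$-derivatives of the form on the left are bounded, uniformly in $\zeta$ and $\kappa$. The functional on the right and its $z$-derivatives have norm $O(|\zeta|^{1/2})$.

By the Lax--Milgram lemma and induction, $\|\partial_z^\alpha B\|_\zeta\le C_\alpha|\zeta|^{1/2}$. Hence $\|\partial_z^\alpha m\|_{L^2(0,T)}\le C_\alpha$. Integrating \eqref{eq:ode} from the Neumann end gives
\[
J_j\partial_sm_j(s)=-\zeta\int_s^T\frac{I_j}{a_j}(m_j-m_j^0)\,ds' .
\]
It follows that $|\partial_z^\alpha\partial_sm|\le C_\alpha|\zeta|$, and then $|\partial_z^\alpha m|\le C_\alpha(1+|\zeta|)$. Differentiating the last identity repeatedly in $s$ proves both estimates.
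\end{proof}

\end{document}
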